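# Logarithm, Logarithm, Logarithm: Online Placement under Peak Pricing in the Hybrid Cloud

Claude

*Autonomous unpublished manuscript*

**Abstract**

A customer of several clouds must place each workload before knowing which workloads will follow. We study the online version of the problem VITA(max) of Aiyar, Gupta, Rajaraman, Shen, Sun and Sundaram. Nonnegative $d$-dimensional load vectors $\bar V_i$ arrive one at a time, each with a list of permitted buckets among $m$ weighted buckets. Each vector is placed irrevocably, and the goal is to minimize

$$\sum_j w_j\cdot\max\Big(\sum_{\bar V_i\in B_j}\bar V_i\Big).$$

We show that the optimal competitive ratio of randomized algorithms against an oblivious adversary is

$$\Theta\Big(\frac{\log m\,\log^2 d}{\log\log d}\Big)$$

whenever $(\log d)^{\varepsilon}\le\log m\le d^{1-\varepsilon}$ for a fixed $\varepsilon>0$. This range includes all polynomially related $m$ and $d$. The upper bound holds without the range restriction, is independent of the number of vectors, and is attained in polynomial time. The lower bound uses 0/1 vectors and uniform weights, and it applies to algorithms with unlimited computing power. It combines a two-server private information retrieval scheme with a gadget that raises the peak of a bucket for the online algorithm but not for the optimum.

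**Keywords and phrases** Online algorithm, Competitive ratio, Vector packing, Private information retrieval

## 1 Introduction

An elastic cloud accepts any load, but it may charge for the peak of that load. Two workloads that peak at different times, or in different resources, then cost less together than apart. Aiyar et al. [1] introduced the framework VITA (Vectors-In-Total Assignment) to study how a customer with several clouds should exploit such effects. They treat the case in which all workloads are known in advance, and they name online algorithms as an important open direction.

Workloads are in fact launched over time, and moving them later is expensive. This paper asks what the lack of foresight costs under peak pricing. The problem contains online set cover, so one might expect the familiar product of two logarithms. We show that, over a wide range of parameters, a third factor is unavoidable, and we determine it up to a constant.

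### 1.1 Motivation and Model

Consider an enterprise that launches virtual machines one by one. Each machine has a known usage profile over resources and time periods. Regulation, licensing or affinity rules limit the clouds that may host it. Each cloud bills its largest aggregate usage at its own rate.

In *online VITA(F)* the dimension $d$ and the buckets $B_1,\dots,B_m$, with weights $w_j>0$, are known at the start. Vectors $\bar V_1,\dots,\bar V_n\in\mathbb R^d_{\ge0}$ arrive in order, and $n$ is unknown. Vector $i$ comes with a nonempty set $A(i)$ of allowed buckets. It must be placed in one of them, permanently, before the next vector arrives. The cost is $\sum_j w_jF(\sum_{\bar V_i\in B_j}\bar V_i)$. In the terms of [1], this is the *constrained, unbounded* case. Peak pricing is $F=\max$, and the *peak* of a bucket is the largest coordinate of its total load.

We write ALG for the cost of an online algorithm and OPT for the optimal offline cost. A randomized algorithm has competitive ratio at most $c$ if $\mathbb E[\mathrm{ALG}]\le c\cdot\mathrm{OPT}$ on every input fixed in advance (an *oblivious* adversary). An additive constant would make no difference, since inputs can be scaled. Throughout, $\log$ is to base 2 and $[K]=\{1,\dots,K\}$.

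### 1.2 Our results

Two elementary facts single out randomized algorithms for VITA(max) as the case to study (Section 2). The other nonlinear objectives of [1], namely $\min$, $\max-\min$ and $2^{nd}\max$, admit no finite ratio under assignment constraints. For VITA(max), the best deterministic ratio is exactly $\min\{m,d\}$.

Our main results concern randomized algorithms against an oblivious adversary.

- **Upper bound (Theorem 7).** For all $m\ge2$ and $d\ge4$, a polynomial-time algorithm has ratio $O(\log m\log^2d/\log\log d)$.
- **Lower bound (Theorem 15).** Fix $\varepsilon>0$ and let $(\log d)^\varepsilon\le\log m\le d^{1-\varepsilon}$. Every algorithm, whatever its running time, has ratio $\Omega(\log m\log^2d/\log\log d)$. The hard inputs have uniform weights and at most $md$ vectors, all with 0/1 entries.

For example, when $m=d$ the optimal ratio is $\Theta(\log^3d/\log\log d)$.

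Each of the three factors has its own cause. Learning which buckets are worth using costs $\log m$. Turning that fractional knowledge into buckets that serve every vector costs $\log d$. Keeping vectors from colliding inside those buckets costs $\log d/\log\log d$.

The main work is to show that the three losses multiply. The obstacle is that a vector has the same load in every bucket. If $L$ vectors collide in one of the algorithm's buckets, then the optimum needs $L$ different buckets to separate them. Ordinarily those extra options also help the algorithm. Our construction makes them cheap for the optimum and unaffordable for the algorithm.

### 1.3 Related Work

Aiyar et al. [1] observe that set cover is the case of VITA(max) in which the vectors are distinct unit vectors. Online set cover with $m$ sets and $n$ elements has ratio $O(\log m\log n)$ [2, 7]. This is optimal for polynomial-time algorithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$ [16]. For unrestricted randomized algorithms, Doron-Arad and Naor [10] ruled out ratio $O(\log m)$, and Levin [17] proved a lower bound of $\Omega(\log m\log n/(\log\log m+\log\log n))$. The bounds for VITA(max) that follow from these works have at most two logarithmic factors. We do not use them as black boxes, because our third factor needs requests that are local and come in batches.

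Deng, Li and Rabani [9] study offline scheduling in which each machine pays a symmetric norm of its job sizes. Kesselheim, Molinaro, Patton and Singla [15] give an $O(\log m\log n)$-competitive algorithm for the sum of such costs. Theorem 15 shows that this ratio is impossible when each machine pays the peak of a vector load. Their reduction to single-machine packing is general, and we expect that it also gives a polylogarithmic ratio for VITA(max), with a dependence on $n$. For online vector scheduling on identical machines, where the objective is the largest peak, Im, Kell, Kulkarni and Panigrahi [14] obtain the tight ratio $\Theta(\log d/\log\log d)$.

Several of our tools are borrowed. The algorithm uses an exponential potential [3], fills the cheapest of the partially open machines [4, 5], and copies each machine at several budgets [15]. In the lower bound, indexing dimensions by small sets of arrivals follows [8, 14], and the separating family plays the role of the set system of Lund and Yannakakis [19]. Lemma 8 is a version of the two-server scheme of Dvir and Gopi [11], close to the form in [18] and based on the set systems of [6, 12]. We include its short proof. Hoppenworth, Long, Mahabadi and Tarnawski [13] recently used a hidden codeword to prove a lower bound for online directed Steiner network.

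Section 2 treats the elementary cases, Section 3 gives the algorithm, and Section 4 gives the lower bound. All proofs are in the Appendix.

## 2 Online VITA(F) - elementary cases

### 2.1 Constrained min, max − min and 2nd max - no finite ratio

▶ **Theorem 1.** *For $F\in\{\min,\ \max-\min,\ 2^{nd}\max\}$, no randomized algorithm for constrained online VITA(F) has a finite competitive ratio, even when $m=d=2$.*

### 2.2 Constrained VITA(max), Deterministic - exactly min{m, d}

From now on $F=\max$. The cost of a bucket is then a monotone and subadditive function of its contents. Zero vectors can be placed anywhere, so we ignore them.

Let $\sigma_i=\min_{j\in A(i)}w_j\max(\bar V_i)$ be the cost of placing vector $i$ alone. The heuristic *Conservative* of [1] puts each vector in a bucket that attains this minimum.

▶ **Lemma 2.** *We have $\sigma_i\le\mathrm{OPT}$ for each $i$, and $\sum_i\sigma_i\le d\cdot\mathrm{OPT}$.*

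▶ **Theorem 3.** *Conservative is $\min\{m,d\}$-competitive for online VITA(max), and no deterministic algorithm has a smaller ratio.*

## 3 Online VITA(max) - upper bound

The algorithm has two layers. A deterministic auction enters each vector in several *reservations*, which are fractional commitments to buckets. Randomized rounding then chooses an actual bucket. The auction never looks at the random choices.

### 3.1 Reservations - O(log m)

The auction runs in phases, each with a guess $\Lambda$ for OPT. The first guess is $\sigma_1$. Let $h=\lceil\log(2m)\rceil$.

A phase has one *slot* $f=(j,c)$ for each bucket $j$ and each size $c\in\{\Lambda,\Lambda/2,\dots,\Lambda/2^h\}$. The slot is *eligible* for vector $i$ if $j\in A(i)$ and $w_j\max(\bar V_i)\le c$. In that case put $a_{if}=w_j\bar V_i/c\in[0,1]^d$.

Each slot has a sequence of reservations, with *shares*

$$2^{-h},\ 2^{-h+1},\ \dots,\ \tfrac12,\ 1,\ 1,\ 1,\ \dots$$

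Exactly one of them is *current*, initially the first. A reservation $r$ of slot $f=(j,c)$ has size $c_r=c$, share $y_r$, a set $S_r$ of vectors and a *credit* $\gamma_r$. Initially $S_r=\emptyset$ and $\gamma_r=0$. Write $a_{ir}=a_{if}$, and define

$$\pi_r(k)=\prod_{i\in S_r}\Big(1+\frac{a_{ir}(k)}8\Big),\qquad \Psi_r=\frac1d\sum_k\pi_r(k),\qquad \delta_{ir}=\frac1{8d}\sum_k\pi_r(k)\,a_{ir}(k).$$

Adding a new vector $i$ to $S_r$ raises $\Psi_r$ by exactly $\delta_{ir}$. A current reservation of an eligible slot that does not yet contain $i$ *asks* the price $c_r\delta_{ir}$ for it.

**Algorithm 1** Auction for vector $i$

1. Set the price $p=0$.
2. **While** the reservations containing $i$ have total share less than 1:
   - **If** some reservation $r$ asks at most $p$, add $i$ to $S_r$ and increase $\gamma_r$ by the resulting increase of $\Psi_r$.
   - **Otherwise** raise $p$ continuously. Meanwhile raise $\gamma_r$ at rate $1/c_r$ for every current $r$ containing $i$. Stop when an ask is met or one of these credits reaches 1.
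   - In either case, *close* every current reservation with credit at least 1 and make its successor current. A closed reservation keeps its vectors.

Let $W$ be the sum of $c_ry_r$ over the closed reservations of the phase. The phase *fails* at $i$ if $i$ has no eligible slot, or if $W>18h\Lambda$ after its auction. We then undo that auction, double $\Lambda$, and begin a new phase with fresh slots, starting from vector $i$. Entries made for earlier vectors remain.

▶ **Lemma 4.** *An auction with an eligible slot ends after $O(mh^2)$ iterations. The reservations containing its vector then have total share in $[1,2)$. Every reservation satisfies $\sum_{i\in S_r}a_{ir}(k)\le10\ln(2d)$ for all $k$.*

▶ **Lemma 5.** *A phase with $\Lambda\ge\mathrm{OPT}$ never fails.*

▶ **Corollary 6.** *The nonempty reservations of all phases satisfy $\sum_rc_ry_r\le148h\cdot\mathrm{OPT}$.*

### 3.2 Constrained, Unbounded - O(log m log² d / log log d)

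Let $\tau=\lceil8\ln(2d)\rceil$. For each nonempty reservation $r$ we toss $\tau$ independent coins, once and for all, each with success probability $y_r$. Each success creates a *copy* of $r$.

**Algorithm 2** Placement of vector $i$

1. Run Algorithm 1, changing phase as often as needed.
2. **If** the reservations containing $i$ have at least $\tau/2$ copies in total, choose one of these copies uniformly at random and place $i$ in its bucket.
3. **Otherwise** place $i$ as *Conservative* would.

A reservation may be overloaded by a factor $O(\log d)$. However, each of its vectors is spread over $\Omega(\log d)$ copies, so a copy has constant expected load in each dimension, relative to its size.

▶ **Theorem 7.** *For $m\ge2$ and $d\ge4$, Algorithm 2 runs in polynomial time and is $O(\log m\log^2d/\log\log d)$-competitive for online VITA(max) against an oblivious adversary.*

## 4 Online VITA(max) - lower bound

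The hard input has $P=\Theta(\log m)$ epochs of $\lambda=\Theta(\log d)$ stages each. The buckets are grouped into sites, and the optimum pays at most 2 per site over the whole input.

In each stage the sites are paired, and a fresh secret tells which buckets of a pair are compatible. For each pair, the algorithm needs either two compatible buckets or about $\lambda$ buckets. A gadget drives the peaks of these buckets up to $L=\Theta(\log d/\log\log d)$. Old buckets are seldom compatible, so the first option costs about $L$ per stage. The second costs $\lambda L$, and it must be paid again in every epoch, because each epoch ends by making half of the buckets unusable. Either way, the algorithm pays $\Omega(P\lambda L)$ per site.

### 4.1 A code and a separating family

There are $P\lambda$ secrets, but the name of a bucket has only $O(P)$ bits. The optimum must choose one bucket per site so that its choices are compatible in every stage. The following code makes this possible.

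▶ **Lemma 8** (after [11]). *For every $\eta>0$ there is a constant $C_\eta$ such that, for every $N\ge1$, some integer $1\le s\le C_\eta N^\eta$ has the following property. Let $Z=\mathbb F_2^s$, and let $H$ be any vector space over $\mathbb F_3$. There are maps $E_z:H^N\to H^s$ and $\varphi_{t,z}:H^s\to H$, and perfect matchings $M_t$ of $Z$ (for $z\in Z$, $t\in[N]$), such that*

$$\varphi_{t,z}(E_z(x))+\varphi_{t,z'}(E_{z'}(x))=x_t\qquad\text{for all }x\in H^N,\ t\in[N],\ \{z,z'\}\in M_t.$$

▶ **Lemma 9.** *For every nonempty finite set $H$ and integer $\lambda\ge1$, there is a family $\mathcal T$ of at most $2^{\lambda+1}|H|$ subsets of $H$ with the following property. For all disjoint $X,Y\subseteq H$ with $|X|+|Y|\le\lambda$, some $T\in\mathcal T$ satisfies $X\cap T=\emptyset$ and $Y\subseteq T$.*

### 4.2 The random input

Fix integers $P\ge1$ and $\lambda\ge64$, and a real $\eta>0$. Set

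$$N=P\lambda,\quad L=\Big\lfloor\frac{\lambda}{10\log\lambda}\Big\rfloor\ge1,\quad R=\lambda^3,\quad G=\lambda^5,\quad K=\lambda^7,\quad D=\lceil P/\lambda\rceil.$$

Let $H$ be a vector space over $\mathbb F_3$ with $\lambda^2\le|H|<3\lambda^2$. Take the objects given by Lemmas 8 and 9.

**Time.** There are $P$ *epochs*, each epoch has $\lambda$ *stages*, and each stage has $R$ *rounds*. Stages are numbered $1,\dots,N$ and rounds $1,\dots,NR$. Round $\rho$ belongs to *lane* $\rho\bmod G$. Each lane has at most $D$ rounds, and the rounds of one stage lie in distinct lanes.

**Secrets.** The following values are independent and uniform:

- $x_t\in H$, drawn at the start of stage $t$;
- a *tag* $\kappa^*_\rho\in[K]$, drawn after the vectors of round $\rho$ have been placed;
- a bit $\alpha^*_e$, drawn at the end of epoch $e$.

**Buckets.** All weights are 1. A *site* is a pair $(z,g)$ with $z\in Z$ and $0\le g<G$. Each site has two kinds of buckets.

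- There is a *main bucket* for every $\alpha\in\{0,1\}^P$ and every *label* $\beta\in H^s$. It is *live* as long as $\alpha$ begins with the epoch bits drawn so far.
- There is a *side bucket* for every $\omega\in[K]^D$. It is *live* as long as $\omega$ begins with the tags drawn so far in lane $g$.

**Allowed sets.** A *trial* is a tuple $(t,z,z',g)$ with $\{z,z'\}\in M_t$, $z$ lexicographically before $z'$, and $0\le g<G$. Its two sites are $(z,g)$ and $(z',g)$. In each stage, every site belongs to exactly one trial. For $T\in\mathcal T$, let $\mathrm{Main}(t,z,z',g,T)$ consist of the following main buckets, among those live in stage $t$:

- the buckets at $(z,g)$ whose label $\beta$ satisfies $\varphi_{t,z}(\beta)\in T$;
- the buckets at $(z',g)$ whose label $\beta'$ satisfies $x_t-\varphi_{t,z'}(\beta')\notin T$.

Let $\mathrm{Side}(z,\rho,\kappa)$ consist of the side buckets at $(z,\rho\bmod G)$ that are live during round $\rho$ and would stay live if $\kappa^*_\rho=\kappa$. This set is nonempty.

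**Vectors.** There is one dimension for each tuple

$$(t,g,T;\ \rho_1,\kappa_1,\dots,\rho_L,\kappa_L),\tag{1}$$

where $t\in[N]$, $0\le g<G$, $T\in\mathcal T$, the rounds $\rho_1<\dots<\rho_L$ belong to stage $t$, and $\kappa_1,\dots,\kappa_L\in[K]$.

In round $\rho$ of stage $t$, one vector arrives for each trial $(t,z,z',g)$, each $T\in\mathcal T$ and each $\kappa\in[K]$, in any fixed order. Its allowed set is

$$\mathrm{Main}(t,z,z',g,T)\ \cup\ \mathrm{Side}(z,\rho,\kappa).$$

It has a 1 in a dimension (1) with its own $t,g,T$ exactly when, for some $l\in[L]$,

$$(\rho_l,\kappa_l)=(\rho,\kappa)\quad\text{and}\quad\kappa_{l'}=\kappa^*_{\rho_{l'}}\ \text{ for all }l'<l.\tag{2}$$

All its other entries are 0. A vector and its allowed set depend only on secrets drawn before it arrives, and never on the algorithm.

Call the vector *marked* if $\kappa=\kappa^*_\rho$. For a fixed trial and a fixed $T$, rule (2) ensures that no two unmarked vectors share a dimension, while any $L$ marked vectors do. The optimum sends the marked vectors to side buckets. The algorithm learns which vectors are marked only after placing them.

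▶ **Lemma 10.** *The input has at most $2^P\lambda^{16s}$ buckets, at most $P8^\lambda$ dimensions, and at most $2^sP8^\lambda$ vectors. No vector is zero.*

▶ **Lemma 11.** *For every outcome of the secrets, $\mathrm{OPT}\le2G|Z|$.*

### 4.3 Constrained, Unbounded - Ω(log m log² d / log log d)

Fix a deterministic online algorithm. Let $C_e(z,g)$ be the sum of the peaks of the live main buckets at $(z,g)$, measured just before $\alpha^*_e$ is drawn. Put $C=\sum_{e,z,g}C_e(z,g)$.

Call $(z,\rho)$ *guessed* if some bucket in $\mathrm{Side}(z,\rho,\kappa^*_\rho)$ is nonempty at the end of round $\rho$. Let $\Gamma$ be the number of guessed pairs.

▶ **Lemma 12.** *$\mathbb E[C]\le2\,\mathbb E[\mathrm{ALG}]$ and $\mathbb E[\Gamma]\le\mathbb E[\mathrm{ALG}]/(K-1)$.*

Call a bucket *heavy* if its peak is at least $L$.

▶ **Lemma 13.** *For each trial $(t,z,z',g)$ in epoch $e$, at least one of the following holds.*

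- *(a) The pair $(z,\rho)$ is guessed for some round $\rho$ of stage $t$.*
- *(b) $C_e(z,g)+C_e(z',g)\ge\lambda L$.*
- *(c) A live main bucket at one of the two sites becomes heavy during stage $t$.*
- *(d) Just before $x_t$ is drawn, the two sites together have fewer than $\lambda$ heavy live main buckets. Among these are one at $(z,g)$ and one at $(z',g)$ whose labels $\beta,\beta'$ satisfy $\varphi_{t,z}(\beta)+\varphi_{t,z'}(\beta')=x_t$.*

▶ **Lemma 14.** *$\mathbb E[\mathrm{ALG}]\ge\frac3{40}\,P\lambda L\cdot G|Z|$.*

▶ **Theorem 15.** *There is an absolute constant $c>0$ with the following property. Fix $\varepsilon\in(0,1)$, let $d$ be sufficiently large in terms of $\varepsilon$, and let $(\log d)^\varepsilon\le\log m\le d^{1-\varepsilon}$. Then every randomized algorithm for online VITA(max) with $m$ buckets and $d$ dimensions has competitive ratio at least*

$$c\,\varepsilon^2\,\frac{\log m\,\log^2d}{\log\log d}$$

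*against an oblivious adversary. This holds for inputs with uniform weights and at most $md$ vectors, all in $\{0,1\}^d$.*

Theorems 7 and 15 together give the main result.

▶ **Corollary 16.** *For fixed $\varepsilon\in(0,1)$ and $(\log d)^\varepsilon\le\log m\le d^{1-\varepsilon}$, the optimal randomized competitive ratio of online VITA(max) against an oblivious adversary is $\Theta(\log m\log^2d/\log\log d)$ as $d\to\infty$.*

## 5 Conclusion and Future work

We have determined the randomized competitive ratio of peak pricing, up to a constant, for $(\log d)^\varepsilon\le\log m\le d^{1-\varepsilon}$. In this range it exceeds the $O(\log m\log d)$ ratio of online set cover by a factor of order $\log d/\log\log d$.

We have no matching lower bound for very few buckets, for instance when $m$ is polylogarithmic in $d$. The limit in our proof is the length of the labels in Lemma 8. It would also be useful to know which of the three factors survive when vectors arrive in random order, or when a small amount of migration is allowed.

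## A Proofs

**Proof of Theorem 1.** Use unit weights. The vector $(1,0)$ arrives and is allowed in both buckets. Then $(0,1)$ arrives and is allowed only in one uniformly random bucket. Under any online algorithm, the two vectors end up together with probability $1/2$.

For $\min$ and $2^{nd}\max$, the cost is 1 if they are together and 0 if they are apart. For $\max-\min$, it is 0 if they are together and 2 if they are apart. So OPT is always 0, while the algorithm has positive expected cost on one of the two inputs. ◀

**Proof of Lemma 2.** The first claim follows from monotonicity. If $B^*_j$ are the buckets of an optimal solution, then

$$\sum_i\sigma_i\le\sum_jw_j\sum_{\bar V_i\in B^*_j}\sum_k\bar V_i(k)\le d\cdot\mathrm{OPT}.\qquad◀$$

**Proof of Theorem 3.** By subadditivity and Lemma 2, *Conservative* pays at most $d\cdot\mathrm{OPT}$. Now consider the vectors that it puts in one bucket $j$. The optimum puts each of them in a bucket of weight at least $w_j$. Split them by their optimal bucket. Subadditivity shows that bucket $j$ costs at most OPT, so the total is also at most $m\cdot\mathrm{OPT}$.

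For the lower bound, let $q=\min\{m,d\}$ and use unit weights. For $t=1,\dots,q$, present the $t$-th unit vector, allowed in those of the first $q$ buckets that the algorithm has not yet used. The algorithm pays $q$. The last bucket that it uses was allowed for every vector, so $\mathrm{OPT}=1$. ◀

**Proof of Lemma 4.** The auction for $i$ closes only reservations that contain $i$, and it ends once $i$ enters a reservation of share 1. Hence $i$ enters at most $h+1$ reservations in each of the $m(h+1)$ slots. Every rise of the price stops, since an eligible slot either has an ask or is gaining credit. Each iteration makes an entry, closes a reservation, or is followed by an entry. This bounds the number of iterations.

The total share is below 1 before the last entry, and that entry adds at most 1.

We always have $\Psi_r\le1+\gamma_r$. A reservation that is current at the start of an iteration has $\gamma_r<1$, and therefore

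$$\Psi_r<2.\tag{3}$$

For $a\in[0,1]$ we have $1+a/8\ge(9/8)^a$. So just before the last entry into $r$,

$$(9/8)^{\sum_{i\in S_r}a_{ir}(k)}\le\pi_r(k)<2d.$$

The final load is therefore at most $\ln(2d)/\ln(9/8)+1\le10\ln(2d)$. ◀

**Proof of Lemma 5.** For each bucket used by a fixed optimal solution, select its smallest slot whose size is at least the optimal cost of that bucket. Such a slot exists because $\Lambda\ge\mathrm{OPT}$. Write $c_f$ for the size of slot $f$. The selected slots satisfy

$$\sum_fc_f\le2\,\mathrm{OPT}+m\Lambda/2^h\le3\Lambda.$$

Let $O_f$ be the set of vectors of this phase that the optimum puts in the bucket of the selected slot $f$. Then $f$ is eligible for all of them, so the phase cannot fail for lack of a slot. Moreover,

$$\sum_{i\in O_f}a_{if}(k)\le1\quad\text{for all }k.\tag{4}$$

Consider the end of any auction of the phase, and restrict attention to the vectors processed so far. Let $p_i$ be the final price in the auction for $i$.

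*Bounding $W$ by the prices.* If $i$ enters $r$ at price $p$, then $r$ gains credit at most $p/c_r$ on entry. It gains at most $(p_i-p)/c_r$ in the rest of that auction. The reservations containing $i$ have total share less than 2, and closed reservations have credit at least 1. Thus

$$W\le\sum_rc_ry_r\gamma_r\le2\sum_ip_i.\tag{5}$$

*Bounding the prices.* Fix a selected slot $f$ and a vector $i\in O_f$. While the price rises in the auction for $i$, the current reservation $r$ of $f$ is in one of two states.

In the first state, $r$ contains $i$. Then $y_r<1$, since the auction has not ended, and $r$ gains credit at rate $1/c_f$. The slot has $h$ reservations of share below 1, and each gains at most one unit of credit in this way. Summed over all $i\in O_f$, the price rises by at most $hc_f$ in this state.

In the second state, $r$ does not contain $i$. Then the price is below the ask $c_f\delta_{ir}$, which does not change during this auction until $i$ enters $r$. So the price rises by at most $c_f\delta_{ir}$ while $r$ is in this state.

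Let $\hat\pi$ be the value of $\pi_r$ at the start of the last iteration in which $r$ made an ask. The coordinates of $\pi_r$ never decrease. By (3) and (4), summing over the $i\in O_f$ to which $r$ made an ask gives

$$\sum_i\delta_{ir}\le\frac1{8d}\sum_k\hat\pi(k)\sum_{i\in O_f}a_{if}(k)\le\frac14.$$

Let $u_f$ be the number of closed reservations of $f$ with share 1. At most $h+1+u_f$ reservations of $f$ have been current. Adding the two states,

$$\sum_{i\in O_f}p_i\le c_f\Big(h+\frac{h+1+u_f}4\Big)\le\frac32hc_f+\frac14c_fu_f.$$

Since $\sum_fc_fu_f\le W$, summing over the selected slots gives $\sum_ip_i\le\frac92h\Lambda+W/4$. With (5), this gives $W\le9h\Lambda+W/2$, that is, $W\le18h\Lambda$. ◀

**Proof of Corollary 6.** A failing auction is undone, so every phase ends with $W\le18h\Lambda$. The first reservations of the slots contribute at most $2m\Lambda\cdot2^{-h}\le\Lambda$ to $\sum_rc_ry_r$. Any other nonempty reservation contributes at most twice as much as its closed predecessor. A phase therefore contributes at most $\Lambda+2W\le37h\Lambda$.

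The first guess is at most OPT by Lemma 2, so the last is at most $2\,\mathrm{OPT}$ by Lemma 5. The guesses thus sum to at most $4\,\mathrm{OPT}$. ◀

**Proof of Theorem 7.** The number of phases is $O(1+\log(\mathrm{OPT}/\sigma_1))$, which is polynomial in the length of the input. Together with Lemma 4, this bounds the running time.

For a fixed input the reservations are deterministic. By subadditivity, it suffices to bound separately the cost of step 3 and the cost of the vectors sent to each copy.

The number of copies available to $i$ is a sum of independent indicators, and its mean is at least $\tau$ by Lemma 4. By the Chernoff bound, it is below $\tau/2$ with probability at most $\exp(-\tau/8)\le1/(2d)$. By Lemma 2, step 3 costs at most $\mathrm{OPT}/2$ in expectation.

Now condition on all the coins that create copies, and fix a copy of a reservation $r$. The vectors of $S_r$ choose it independently, each with probability at most $2/\tau$. Let $Y_k$ be the sum of $a_{ir}(k)$ over the vectors that do. By Lemma 4, $\mathbb E[Y_k]\le5/2$.

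Put $\theta=\ln d>1$. For $a\in[0,1]$ we have $\theta^a\le1+(\theta-1)a$, so independence gives $\mathbb E[\theta^{Y_k}]\le\exp(5\theta/2)$. By Jensen's inequality,

$$\mathbb E\big[\max_kY_k\big]\le\frac{\ln\sum_k\mathbb E[\theta^{Y_k}]}{\ln\theta}\le\frac{7\ln d}{2\ln\ln d}.$$

The vectors of this copy cost $c_r\max_kY_k$, and $r$ has $\tau y_r$ copies in expectation. By Corollary 6,

$$\mathbb E[\mathrm{ALG}]\le\Big(\frac12+148h\cdot\tau\cdot\frac{7\ln d}{2\ln\ln d}\Big)\mathrm{OPT}.\qquad◀$$

**Proof of Lemma 8.** Choose an integer $a\ge1$ with $2^{1-a}\le\eta$. Put $q=6^a-1$ and $n_0=q\lceil N^{1/q}\rceil$. Since $\binom{n_0}q\ge(n_0/q)^q\ge N$, there are distinct $q$-element subsets $I_1,\dots,I_N$ of $[n_0]$. Let $s=n_0^{3^a}$. As $3^a/q\le2^{1-a}$, we have $s\le(2q)^{3^a}N^\eta$.

Index coordinates by the subsets of $[n_0]$ of size $2^a-1$, and let $u_t$ be the vector over $\mathbb F_2$ that indicates those contained in $I_t$. Define $v_t$ over $\mathbb F_3$ in the same way, using subsets of size $3^a-1$. Pad both with zeros to length $s$. If $b=|I_t\cap I_{t'}|$, then

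$$\langle u_t,u_{t'}\rangle=\binom b{2^a-1}\bmod2,\qquad\langle v_t,v_{t'}\rangle=\binom b{3^a-1}\bmod3.$$

By Lucas's theorem, for a prime $p$ the residue of $\binom b{p^a-1}$ modulo $p$ is 1 if $b\equiv-1\pmod{p^a}$, and 0 otherwise. So both inner products lie in $\{0,1\}$. They both equal 1 exactly when $b\equiv-1\pmod{6^a}$. Since $0\le b\le q$, this happens exactly when $t=t'$.

In particular $u_t\ne0$. Let $M_t$ match $z$ with $z+u_t$. Define

$$E_z(x)(l)=\sum_{t'=1}^N(-1)^{\langle z,u_{t'}\rangle}v_{t'}(l)\,x_{t'}\quad(l\in[s]),\qquad\varphi_{t,z}(\beta)=-(-1)^{\langle z,u_t\rangle}\sum_{l=1}^sv_t(l)\,\beta(l).$$

For $z'=z+u_t$, the coefficient of $x_{t'}$ in $\varphi_{t,z}(E_z(x))+\varphi_{t,z'}(E_{z'}(x))$ is

$$-(-1)^{\langle z,u_t+u_{t'}\rangle}\,\langle v_t,v_{t'}\rangle\,\Big(1+(-1)^{1+\langle u_t,u_{t'}\rangle}\Big).$$

It vanishes unless both inner products equal 1, that is, unless $t'=t$. For $t'=t$ it is $-2$, which equals 1 in $\mathbb F_3$. ◀

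**Proof of Lemma 9.** Choose $2^{\lambda+1}|H|$ subsets independently and uniformly. Each works for a given pair $(X,Y)$ with probability at least $2^{-\lambda}$. So all of them fail for that pair with probability at most $\exp(-2|H|)$. There are at most $3^{|H|}$ pairs, and $3^{|H|}\exp(-2|H|)<1$. ◀

**Proof of Lemma 10.** Since $7\log\lambda\le\lambda$, we have $K^D\le\lambda^{7(1+P/\lambda)}\le\lambda^72^P$. The number of buckets is

$$2^sG\,(2^P|H|^s+K^D)\le2^P\lambda^{s+5}(\lambda^{3s}+\lambda^7)\le2^P\lambda^{16s}.$$

We have $(RK)^L=\lambda^{10L}\le2^\lambda$ and $|\mathcal T|\le6\lambda^22^\lambda$. The number of dimensions is therefore at most

$$NG|\mathcal T|(RK)^L\le6P\lambda^84^\lambda\le P8^\lambda,$$

where the last step uses $\lambda\ge64$. The number of vectors is $2^{s-1}NG|\mathcal T|RK\le2^sP8^\lambda$.

Finally, consider a vector with round $\rho$ and tag $\kappa$. Choose any $L$ rounds of its stage that include $\rho$. Give round $\rho$ the tag $\kappa$, and give the other rounds their secret tags. By (2), the vector has a 1 in the resulting dimension. ◀

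**Proof of Lemma 11.** At each site $(z,g)$, select the main bucket with $\alpha=\alpha^*$ and label $E_z(x)$. Also select one side bucket that is live at the end. These $2G|Z|$ buckets are live throughout. We place all vectors in them so that every peak is at most 1.

Send a marked vector of trial $(t,z,z',g)$ and round $\rho$ to the selected side bucket at $(z,\rho\bmod G)$. That bucket lies in $\mathrm{Side}(z,\rho,\kappa^*_\rho)$, so this is allowed. In stage $t$, a side bucket receives vectors from at most one pair of $M_t$ and at most one round. Hence it receives at most one vector for each triple $(t,g,T)$. Vectors with different triples have disjoint supports, so its peak is at most 1.

Now take an unmarked vector of trial $(t,z,z',g)$ with set $T$. By Lemma 8,

$$\varphi_{t,z}(E_z(x))=x_t-\varphi_{t,z'}(E_{z'}(x)).$$

If this value lies in $T$, the selected main bucket at $(z,g)$ is allowed. Otherwise the one at $(z',g)$ is allowed. Send the vector to the allowed one.

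Fix a selected main bucket and a dimension (1). The vectors in that bucket with a 1 in that dimension all come from one trial and one $T$. By (2), such a vector has round $\rho_l$ and tag $\kappa_l$, where $l$ is the first index with $\kappa_l\ne\kappa^*_{\rho_l}$. So there is at most one of them. ◀

**Proof of Lemma 12.** Say that a bucket *dies* when it ceases to be live. Condition on everything that happens before $\alpha^*_e$ is drawn. This fixes the current peaks, and each live main bucket dies with probability $1/2$. So the buckets that die at this moment have expected total peak $\frac12\sum_{z,g}C_e(z,g)$. A bucket dies at most once, and peaks never decrease. Summing over $e$ gives $\frac12\mathbb E[C]\le\mathbb E[\mathrm{ALG}]$.

Next, condition on everything that happens before $\kappa^*_\rho$ is drawn. Let $\nu$ be the number of nonempty live side buckets at $(z,\rho\bmod G)$. Each stays live with probability $1/K$. So $(z,\rho)$ is guessed with probability at most $\nu/K$, while the expected number of these buckets that die is $\nu(K-1)/K$. Summing over $z$ and $\rho$ shows that $(K-1)\,\mathbb E[\Gamma]$ is at most the expected number of side buckets that are nonempty at the end. By Lemma 10, each of these costs at least 1. ◀

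**Proof of Lemma 13.** Suppose that none of the four statements holds. Since (b) fails, throughout epoch $e$ the two sites together have fewer than $\lambda L$ nonempty live main buckets, and fewer than $\lambda$ heavy ones. Since (c) fails, the heavy ones are the same at the start and at the end of stage $t$.

Let $X$ be the set of values $\varphi_{t,z}(\beta)$ over the labels of these heavy buckets at $(z,g)$. Let $Y$ be the set of values $x_t-\varphi_{t,z'}(\beta')$ over the labels of those at $(z',g)$. Then $|X|+|Y|<\lambda$, and $X\cap Y=\emptyset$ because (d) fails.

Lemma 9 gives $T\in\mathcal T$ with $X\cap T=\emptyset$ and $Y\subseteq T$. By definition, $\mathrm{Main}(t,z,z',g,T)$ then contains no heavy bucket at the end of stage $t$.

Consider the $R$ marked vectors of this trial with this $T$, one from each round of the stage. Since (a) fails, none of them is in a side bucket. So they all lie in $\mathrm{Main}(t,z,z',g,T)$, where they occupy fewer than $\lambda L$ buckets. As $R=\lambda^3\ge\lambda L^2$, some bucket holds $L$ of them, say from rounds $\rho_1<\dots<\rho_L$. By (2), each of these has a 1 in the dimension

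$$(t,g,T;\ \rho_1,\kappa^*_{\rho_1},\dots,\rho_L,\kappa^*_{\rho_L}).$$

That bucket is heavy at the end of stage $t$, a contradiction. ◀

**Proof of Lemma 14.** There are $Q=P\lambda G|Z|/2$ trials. We count those that satisfy each statement of Lemma 13.

- (a) A guessed pair $(z,\rho)$ accounts for at most $G$ trials. So there are at most $G\Gamma$ such trials.
- (b) Each site belongs to $\lambda$ trials per epoch. Hence the left sides of (b) sum to $\lambda C$ over all trials, and at most $C/L$ trials satisfy (b).
- (c) A bucket becomes heavy only once, and its site belongs to only one trial of that stage. If it is a live main bucket, it contributes at least $L$ to $C$ at the end of that epoch. So at most $C/L$ trials satisfy (c).
- (d) Condition on everything that happens before $x_t$ is drawn. If the two sites have fewer than $\lambda$ heavy live main buckets, these form at most $\lambda^2/4$ pairs with one bucket at each site. Each pair satisfies the equation with probability $1/|H|\le1/\lambda^2$. So the expected number of trials that satisfy (d) is at most $Q/4$.

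By Lemmas 12 and 13, and since $G/(K-1)\le1/\lambda\le1/L$,

$$\frac34Q\le G\,\mathbb E[\Gamma]+\frac2L\,\mathbb E[C]\le\frac5L\,\mathbb E[\mathrm{ALG}].$$

Thus $\mathbb E[\mathrm{ALG}]\ge\frac3{20}QL=\frac3{40}P\lambda L\cdot G|Z|$. ◀

**Proof of Theorem 15.** Take

$$P=\Big\lfloor\frac{\log m}2\Big\rfloor,\qquad\lambda=\Big\lfloor\frac{\varepsilon\log d}3\Big\rfloor,\qquad\eta=\frac\varepsilon4.$$

Both $P$ and $\lambda$ tend to infinity with $d$, because $\log m\ge(\log d)^\varepsilon$. The number of dimensions is at most $P8^\lambda\le d^{1-\varepsilon}d^\varepsilon=d$.

We have $\lambda\le(\log m)^{1/\varepsilon}$, so $N\le(\log m)^{2/\varepsilon}$ and $s\le C_\eta\sqrt{\log m}$. Hence

$$16s\log\lambda\le\frac{16C_\eta}\varepsilon\sqrt{\log m}\,\log\log m\le\frac{\log m}2$$

once $d$ is large in terms of $\varepsilon$. By Lemma 10, there are at most $m$ buckets and at most $md$ vectors. Add unused buckets and zero coordinates to reach exactly $m$ and $d$.

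The distribution of the input does not depend on the algorithm. So Lemma 14 applies to a randomized algorithm for every fixing of its coins. By averaging, there is a fixed input on which its expected cost is at least $\frac3{40}P\lambda L\cdot G|Z|$. By Lemma 11, its competitive ratio is at least

$$\frac3{80}P\lambda L\ \ge\ c\,\varepsilon^2\,\frac{\log m\,\log^2d}{\log\log d}$$

for an absolute constant $c>0$ and all $d$ sufficiently large in terms of $\varepsilon$. ◀
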